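# Which Generalized Markov Decision Processes Have a Q-learning Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized Markov decision process (MDP) replaces the expectation over next states in the Bellman equations by an arbitrary non-expansion. Szepesvári and Littman explained how an iterative estimator of this operator leads to a Q-learning algorithm, but did not determine which operators have one. We settle this question. Suppose the learner keeps one number per state-action pair and updates it non-expansively. Then a convergent algorithm exists if and only if the operator satisfies the betweenness axiom of decision theory: the value of a mixture of two transition laws lies between their values. No continuity in the transition law is assumed. For monetary risk criteria the algorithm can be a temporal-difference rule, and it evaluates a backup with nearly as few samples as any estimator. With a second table, every criterion that can be estimated at all can be learned, although the sample cost of bounded memory can then be exponential. Applications include algorithms for Hurwicz and exact quantile criteria, and impossibility results for conditional value-at-risk and the standard robust MDPs.

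## 1 INTRODUCTION

An agent can learn the optimal Q function of a finite discounted MDP while storing only its current estimate. After taking action $a$ in state $x$ and observing a reward $r$ and a next state $y$, Q-learning [26] forms the target $z=r+\gamma\max_b Q(y,b)$ and sets

$$Q(x,a):=(1-\alpha)Q(x,a)+\alpha z .$$

An agent that cares about the worst next state can be equally economical. Heger's rule [10] starts from an optimistic table and sets $Q(x,a):=\min(Q(x,a),z)$.

Szepesvári and Littman [23] showed that these algorithms are instances of one scheme. In a generalized MDP, an operator $\bigoplus$ summarizes the values of the next states. Their scheme takes a consistent iterative estimator of $\bigoplus$ and feeds it targets computed from the current table. They exhibit estimators for the mean and the minimum.

Many other operators have since been studied in risk-sensitive and robust reinforcement learning. Some have algorithms as simple as the two above. For others, the known algorithms use auxiliary tables or batches of samples. It is natural to ask whether this difference is real.

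It is, and we locate the boundary exactly. For example, the average of the best and the worst outcome has a Q-learning algorithm, while the average of the expected and the worst outcome has none.

The rest of this section defines the model and states the main theorem. Section 2 proves its negative half. Section 3 constructs the algorithms and bounds their sample complexity. Section 4 considers learners with several tables, and Section 5 treats particular models. Earlier work is discussed in Section 6.1, and the more technical proofs are in the appendices.

### 1.1 GENERALIZED MDPS

Let $X$ and $A$ be finite sets of states and actions. We write $\Pi(X)$ for the set of distributions on $X$ and $\|\cdot\|$ for the max norm. A *criterion* is a function $\Phi:\Pi(X)\times\Re^X\to\Re$ satisfying

$$\min_y g(y)\le\Phi(p,g)\le\max_y g(y),\qquad |\Phi(p,g)-\Phi(p,g')|\le\|g-g'\| .$$

It plays the role of $\bigoplus$. We assume nothing about its dependence on $p$, not even measurability.

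Actions are summarized by a non-expansion $\bigotimes$ from Q functions to value functions, with $(\bigotimes Q)(x)$ between $\min_aQ(x,a)$ and $\max_aQ(x,a)$. Maximization and minimax are examples. Given a transition function $P$, a reward function $R$, and $0\le\gamma<1$, the operator

$$(KQ)(x,a)=\Phi\Big(P(x,a,\cdot),\;R(x,a,\cdot)+\gamma\bigotimes Q\Big)$$

is a contraction with index $\gamma$. Its fixed point is $Q^*$.

A criterion is *monetary* if $\Phi(p,g)=\rho(\mu)$, where $\mu$ is the law of $g(Y)$ for $Y\sim p$ and $\rho$ is a function on all finitely supported laws on $\Re$ with three properties. It vanishes at the point mass $\delta_0$, it increases by $c$ when the law is translated by $c$, and it does not decrease when mass is moved upward.

### 1.2 LEARNING RULES

A *rule* is a sequence of Borel functions $M_n:\Re\times\Re^X\times X\to\Re$. Suppose that step $t$ is the $n$th visit to the pair $(x_t,a_t)$ and that the next state is $y_t$. The learner sets

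$$Q_{t+1}(x_t,a_t)=M_n\big(Q_t(x_t,a_t),g_t,y_t\big),\qquad g_t=R(x_t,a_t,\cdot)+\gamma\bigotimes Q_t ,$$

and leaves the other entries alone. A *temporal-difference (TD) rule* has the form

$$M_n(m,g,y)=m+\psi_n\big(g(y)-m\big).$$

It needs only the observed reward and next state.

A rule is *non-expansive* if

$$|M_n(m,g,y)-M_n(m',g,y)|\le|m-m'| . \tag{1}$$

This is Condition (1) of the convergence theorem of [23, Theorem 3.1], with the largest constant permitted there. We impose none of that theorem's other conditions. Some restriction is needed to give "one number" a meaning, since an unrestricted rule could keep its whole history in the low-order digits of an entry.

We distinguish a weak and a strong kind of success. A rule is *consistent* for $\Phi$ if for every $g$ there is an initial value $m_1$ such that, for every $p$, the process

$$m_{n+1}=M_n(m_n,g,Y_n),\qquad Y_1,Y_2,\dots\text{ independent with law }p, \tag{2}$$

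converges to $\Phi(p,g)$ with probability one. This allows special initializations such as Heger's.

A rule *solves* $\Phi$ if $Q_t\to Q^*$ with probability one for all $A,P,R,\gamma,\bigotimes$ and $Q_0$, whenever

- given the past and $(x_t,a_t)$, the state $y_t$ has law $P(x_t,a_t,\cdot)$, and
- every pair is visited infinitely often with probability one.

The order of the visits may depend on the past in any way.

### 1.3 THE MAIN RESULT

A criterion satisfies *betweenness* [3, 6] if, for all $g$, all $p,q\in\Pi(X)$, and all $0<\lambda<1$,

$$\min\{\Phi(p,g),\Phi(q,g)\}\le\Phi\big(\lambda p+(1-\lambda)q,\,g\big)\le\max\{\Phi(p,g),\Phi(q,g)\}.$$

By induction, the corresponding bounds then hold for all finite mixtures.

**Theorem 1** *For any criterion $\Phi$, the following are equivalent.*

1. *$\Phi$ satisfies betweenness.*
2. *Some non-expansive rule is consistent for $\Phi$.*
3. *Some non-expansive rule solves $\Phi$.*

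*If $\Phi$ is monetary, the rule in Statement 3 can be taken to be a TD rule whose functions $\psi_n$ are nondecreasing, are 1-Lipschitz, and depend only on $\rho$.*

Statement 3 implies Statement 2 on taking $\gamma=0$. The other two implications are proved in Sections 2 and 3. Table 1 previews the applications.

| criterion | $\Phi(p,g)$ | tables needed |
|---|---|---|
| expected value | $p\cdot g$ | 1 |
| worst case | $\min_{p(y)>0}g(y)$ | 1 |
| Hurwicz | $\tau\min_{p(y)>0}g(y)+(1-\tau)\max_{p(y)>0}g(y)$ | 1 |
| quantile | $\min\{c:p(g\le c)\ge\tau\}$ | 1 |
| shortfall | the root $c$ of $\sum_yp(y)\psi(g(y)-c)$ | 1 |
| contamination | $(1-\tau)\,p\cdot g+\tau\min_yg(y)$ | 1 |
| mean and worst case | $\frac12p\cdot g+\frac12\min_{p(y)>0}g(y)$ | 2 |
| conditional value-at-risk (CVaR) | mean of the lowest $\tau$-fraction of outcomes | 2 |
| robust | $\min q\cdot g$ over a total-variation, KL, or $\chi^2$ ball around $p$ | 2 |

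Table 1: The number of tables a non-expansive learner needs, for $0<\tau<1$ and $|X|\ge3$.

## 2 BETWEENNESS IS NECESSARY

Consider first a Robbins-Monro rule with a fixed update function. Its mean update is linear in $p$, so a point at rest under $p$ and under $q$ is at rest under their mixtures.

This observation does not extend to general rules. Their update functions change with time, and they need have no rest points. A rule may also exploit its initial value. The following theorem covers all of these cases, and it also rules out approximate convergence.

**Theorem 2** *Fix a non-expansive rule, a vector $g$, and an initial value $m_1$. Let $\bar p=\lambda p+(1-\lambda)q$ with $0<\lambda<1$, and let $\epsilon\ge0$. Suppose that under $p$, $q$, and $\bar p$, Process (2) satisfies $\limsup_n|m_n-v|\le\epsilon$ with probability one, for constants $v=v_p$, $v_q$, and $\bar v$, respectively. Then*

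$$\min(v_p,v_q)-8\epsilon\le\bar v\le\max(v_p,v_q)+8\epsilon .$$

*Proof:* By reflecting the real line, it suffices to prove the upper bound. Assume $v_p\le v_q$, and suppose that $\bar v>v_q+8e$ for some $e>\epsilon$. Put $c_1=v_q+e$ and $c_2=\bar v-e$. We will show that under $\bar p$ the process can be trapped near $v_q$ forever.

Let $u_n(m,y)=M_n(m,g,y)-m$. By Inequality (1), $u_n$ is nonincreasing and 2-Lipschitz in $m$. For $c\in\{c_1,c_2\}$, define

$$S_{k,n}(c)=\sum_{i=k}^{n-1}u_i(c,Y_i).$$

The terms of this sum are independent, and their expectations are linear in the law of the samples.

Under $p$ or $q$, eventually $m_i\le c$, and then $u_i(c,Y_i)\le m_{i+1}-m_i$. Under $\bar p$, eventually $m_i\ge c$, and the inequality is reversed. Thus, with probability one,

$$\limsup_{k\to\infty}\ \sup_{n\ge k}S_{k,n}(c)\le2\epsilon\qquad\text{under }p\text{ and }q, \tag{3}$$

$$\liminf_{k\to\infty}\ \inf_{n\ge k}S_{k,n}(c)\ge-2\epsilon\qquad\text{under }\bar p. \tag{4}$$

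*The terms are bounded.* Let $\bar p(y)>0$. Under $\bar p$, the probability that $m_n$ and $m_{n+1}$ are both within $e$ of $\bar v$ tends to one. For large $n$, this event therefore meets the event $Y_n=y$. Hence some $m$ with $|m-\bar v|\le e$ has $|u_n(m,y)|\le2e$. The Lipschitz bound gives $\sup_n|u_n(c,y)|<\infty$. The support of $\bar p$ contains those of $p$ and $q$, so the terms are uniformly bounded under all three laws.

*The variances are summable.* By (3) and Lemma 6 of Appendix A, $E\,S_{1,n}(c)$ is bounded above under $p$ and under $q$. By linearity it is bounded above under $\bar p$. If the variance of $S_{1,n}(c)$ were unbounded under $\bar p$, then (4) and the same lemma, applied to $-S_{1,n}(c)$, would force this expectation to $+\infty$. So the variances of the terms are summable under $\bar p$. They are also summable under $p$ and $q$, because

$$\mathrm{Var}_{\bar p}\ge\lambda\,\mathrm{Var}_p+(1-\lambda)\,\mathrm{Var}_q .$$

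The centered series therefore converges with probability one under each law. Consequently, under each law, the inequality in (3) is equivalent to the same inequality for the expectations $E\,S_{k,n}(c)$. By linearity it holds under $\bar p$ as well. Together with (4), this shows that for large $k$ the event

$$\mathcal E=\{\,|S_{i,n}(c)|\le2e\ \text{ for all }n\ge i\ge k\text{ and }c\in\{c_1,c_2\}\,\}$$

has positive probability under $\bar p$.

*The trap.* For large $k$, the event $\mathcal E'=\{|m_k-v_q|\le e\}$ has positive probability under $q$. It depends only on $Y_1,\dots,Y_{k-1}$, and $\bar p\ge(1-\lambda)q$, so it has positive probability under $\bar p$. It is independent of $\mathcal E$. Thus $\mathcal E\cap\mathcal E'$ has positive probability under $\bar p$.

We claim that on this event $m_n\le v_q+7e$ for all $n\ge k$. Suppose this holds at times $k,\dots,n$. At these times the process is below $c_2$, so

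$$m_i\ge m_k+S_{k,i}(c_2)\ge v_q-3e\qquad(k\le i\le n).$$

Let $i$ be the last time in $[k,n]$ with $m_i\le c_1$. It exists because $m_k\le c_1$. By Inequality (1),

$$m_{i+1}\le M_i(c_1,g,Y_i)+(c_1-m_i)\le c_1+u_i(c_1,Y_i)+4e .$$

At each time $l$ with $i<l\le n$ the process is above $c_1$, so its increment is at most $u_l(c_1,Y_l)$. Hence

$$m_{n+1}\le c_1+4e+S_{i,n+1}(c_1)\le v_q+7e .$$

This proves the claim, which contradicts $\liminf_n m_n\ge\bar v-\epsilon>v_q+7e$. Q.E.D.

Taking $\epsilon=0$ shows that Statement 2 of Theorem 1 implies Statement 1. Rules that use randomness independent of the data are covered by conditioning on that randomness.

Rescaling the values does not help. If a non-expansive rule converges to a constant $\Psi(p)$ under each $p$, then $\Psi$ satisfies betweenness. So whenever $\Phi$ ranks a mixture strictly below, or strictly above, both of its components, the limiting table fails to reproduce that ranking of the three corresponding actions.

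## 3 CONSTRUCTING Q-LEARNING ALGORITHMS

Throughout this section, $\Phi$ satisfies betweenness. We seek a function of a single sample whose expectation tells the learner whether its entry is too high or too low. For a discontinuous criterion one function need not suffice, so we construct a sequence of them.

### 3.1 SCORES

A *score sequence* consists of Borel functions $s_j(m,g,y)$ and positive numbers $h_j,L_j$ with the following properties.

**(S1)** $|s_j|\le1$, and $s_j$ is nonincreasing and $L_j$-Lipschitz in $m$.

**(S2)** For every $p\in\Pi(X)$ and $\eta,B>0$, the following holds for all large $j$. Whenever $|m|,\|g\|\le B$,

$$\Phi(p,g)\ge m+\eta\ \Rightarrow\ \sum_yp(y)s_j(m,g,y)\ge h_j,$$

$$\Phi(p,g)\le m-\eta\ \Rightarrow\ \sum_yp(y)s_j(m,g,y)\le-h_j .$$

The first lemma replaces continuity in $p$. It shows that countably many distributions account for all the others.

**Lemma 1** *There is a sequence $p_1,p_2,\dots$ in $\Pi(X)$ with the following property. For every $p\in\Pi(X)$ and $\eta,B>0$ there is a $j_0$ such that, whenever $|c|,\|g\|\le B$,*

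$$\Phi(p,g)\ge c+\eta\ \Rightarrow\ p\in\mathrm{conv}\{p_i:i\le j_0,\ \Phi(p_i,g)>c\},$$

$$\Phi(p,g)\le c-\eta\ \Rightarrow\ p\in\mathrm{conv}\{p_i:i\le j_0,\ \Phi(p_i,g)<c\}.$$

*Proof:* See Appendix B. Q.E.D.

At each level $c$, betweenness lets us separate finitely many high-valued and low-valued distributions by a hyperplane. To obtain a non-expansive rule, the separating vectors must also decrease with the level.

**Lemma 2** *Fix $g$, a finite set $F\subset\Pi(X)$, and levels $c_1<\dots<c_k$. There are vectors $w_1\ge\dots\ge w_k$ in $\Re^X$, ordered componentwise, such that for all $p\in F$ and all $i$,*

$$\Phi(p,g)>c_i\Rightarrow p\cdot w_i>0,\qquad\Phi(p,g)<c_i\Rightarrow p\cdot w_i<0 .$$

*Proof:* Define the *value* of a nonzero nonnegative vector to be $\Phi(\cdot,g)$ at its normalization. Suppose the linear system is infeasible. By Motzkin's transposition theorem, some nonnegative combination of its constraints vanishes identically and gives positive weight to a strict constraint. Collecting the coefficients of $w_i$ gives

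$$\mu_i^++\nu_i=\mu_i^-+\nu_{i-1}=:\sigma_i\qquad(1\le i\le k),\qquad\nu_0=\nu_k=0 .$$

Here $\nu_i\ge0$ is the multiplier of $w_i\ge w_{i+1}$. The vector $\mu_i^+$ is a nonnegative combination of distributions with value above $c_i$, so it is zero or has value above $c_i$. Likewise, $\mu_i^-$ is zero or has value below $c_i$. Not all the $\mu_i^\pm$ vanish.

At the first index $i$ where one of them is nonzero, $\nu_{i-1}=0$ and $\sigma_i\ne0$. More generally, suppose that $\sigma_i\neq0$ and that $\nu_{i-1}$ is zero or has value below $c_i$. The second expression for $\sigma_i$ shows that its value is below $c_i$. The first then shows that $\nu_i$ is nonzero and has value below $c_i$, for otherwise $\sigma_i$ would have value at least $c_i$. The supposition thus passes from $i$ to $i+1$. We arrive at $\nu_k\ne0$, a contradiction. Q.E.D.

**Lemma 3** *A score sequence exists.*

*Proof:* Let $G_j=2^{-j}\mathbb Z\cap[-j,j]$. For each $g\in G_j^X$, apply Lemma 2 with levels $G_j$ and $F=\{p_1,\dots,p_j\}$. Scale the resulting vectors by a common positive factor so that their entries lie in $[-1,1]$. They define $s_j(c,g,\cdot)$ for $c\in G_j$. Let $h_j>0$ be a lower bound on the margins of the finitely many strict inequalities involved.

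Extend $s_j$ in $m$ by linear interpolation, keeping it constant beyond the ends of $G_j$. Extend it in $g$ by rounding to a nearest point $\hat g$ of $G_j^X$. Then (S1) holds.

For (S2), suppose $\Phi(p,g)\ge m+\eta$ with $|m|,\|g\|\le B$. For large $j$, both grid neighbors $c$ of $m$ satisfy $\Phi(p,\hat g)\ge c+\eta/2$. Apply Lemma 1 with $\eta/2$ and $B+1$. Once $j\ge j_0$, it expresses $p$ as a mixture of distributions $p_i$ with $p_i\cdot s_j(c,\hat g,\cdot)\ge h_j$. This inequality survives mixing and interpolation. The other case is symmetric. Q.E.D.

### 3.2 ASYNCHRONOUS CONVERGENCE

We divide the visit counts $n=1,2,\dots$ into consecutive stages. In stage $j$ the learning rate is $\alpha_n=\min(1/n,1/L_j)$. The stage ends when the sum of $\alpha_nh_j$ over it reaches one. Writing $j(n)$ for the stage of $n$, we have

$$j(n)\to\infty,\qquad\sum_n\alpha_nh_{j(n)}=\infty,\qquad\sum_n\alpha_n^2<\infty .$$

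The update is

$$m\ \mapsto\ m+\alpha_n\,s_{j(n)}(m,g,y). \tag{5}$$

The remaining conditions of [23, Theorem 3.1] need not hold for this update, so we prove convergence directly.

**Lemma 4** *Update (5), followed by truncation to $[\min g,\max g]$, is a non-expansive rule that solves $\Phi$. The truncation can be omitted if the result of (5) never exceeds $\max(|m|,\|g\|+1)$ in absolute value.*

*Proof:* Since $\alpha_nL_{j(n)}\le1$, Update (5) is nondecreasing and 1-Lipschitz in $m$. Truncation preserves these properties. In both versions, induction gives

$$\|Q_t\|,\ \|g_t\|\le B:=\max\{\|Q_0\|,\ (\|R\|+1)/(1-\gamma)\}.$$

Fix a pair $(x,a)$ and put $p=P(x,a,\cdot)$. Let $m_n$ be its entry just before the $n$th visit. Let $\xi_n$ be the increment in (5) at that visit, minus its conditional expectation. The $\xi_n$ are martingale differences with $|\xi_n|\le2\alpha_n$, so $\sum_n\xi_n$ converges with probability one. Fix a sample path on which this holds for every pair.

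Let $D=\limsup_t\|Q_t-Q^*\|$ and $\eta>0$. Since $K$ is a contraction, at all late visits to $(x,a)$,

$$\Phi(p,g_t)=(KQ_t)(x,a)\le Q^*(x,a)+\gamma D+\eta .$$

Put $\theta=Q^*(x,a)+\gamma D+2\eta$. Truncation can raise an entry only to $\min g_t\le\Phi(p,g_t)\le\theta$. Thus, for large $n$, if $m_n\le\theta$ then $m_{n+1}\le\theta+\alpha_n$. If $m_n>\theta$, then (S2) gives

$$m_{n+1}\le\max\{\theta,\ m_n+\xi_n-\alpha_nh_{j(n)}\}.$$

Lemma 7 of Appendix A yields $\limsup_nm_n\le\theta$. The lower bound is symmetric. Letting $\eta\to0$ and maximizing over pairs gives $D\le\gamma D$, so $D=0$. Q.E.D.

Lemmas 3 and 4 complete the proof of the equivalence in Theorem 1.

### 3.3 TEMPORAL-DIFFERENCE RULES

Now let $\Phi$ be monetary. We need scores that depend only on $g(y)-m$. They come from a monotone version of the tests of Le Cam and Birgé [2, 14].

Let $G\subset\Re$ be finite. An *upward move* is a map $\pi:G\to G$ with $\pi(u)\ge u$. It acts on laws by transporting their mass.

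**Lemma 5** *Let $C^+,C^-\subset\Pi(G)$ be nonempty, compact, and convex, with $C^+$ closed under upward moves. Put*

$$\beta=\max_{\mu\in C^+,\,\nu\in C^-}\ \sum_u\sqrt{\mu(u)\nu(u)},\qquad h=\frac{1-\beta}{2}.$$

*There is a nondecreasing function $s:G\to[-1,1]$ such that*

$$E_\mu[\,s-s^2/2\,]\ge h\quad(\mu\in C^+),\qquad E_\nu[-s-s^2/2\,]\ge h\quad(\nu\in C^-). \tag{6}$$

*Proof:* See Appendix B. Q.E.D.

We extend $s$ to $\Re$ by linear interpolation, keeping it constant beyond the ends of $G$. On $[-1,1]$, the function $t-t^2/2$ increases and $-t-t^2/2$ decreases. Hence the first inequality in (6) also holds for any law on $[\min G,\max G]$ that lands in $C^+$ when rounded down to $G$. The second holds for any such law that lands in $C^-$ when rounded up.

We can now prove the last assertion of Theorem 1. At stage $j$, consider the laws of $u(Y)$ with $u\in G_j^X$, $Y\sim p_i$, and $i\le j$. Do this for every size $|X|\le j$, using the sequence that Lemma 1 provides for that size, and add $\delta_1$ and $\delta_{-1}$. This gives a finite list of laws on $G_j$.

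Let $C^-$ be the convex hull of the listed laws with $\rho<0$. Let $C^+$ be the convex hull of all upward moves of the listed laws with $\rho>0$. By monotonicity and betweenness, $\rho>0$ on $C^+$ and $\rho<0$ on $C^-$. The two polytopes are disjoint, so Lemma 5 gives a function $s^{(j)}$ with $h_j>0$. Set

$$s_j(m,g,y)=s^{(j)}\big(g(y)-m\big).$$

Property (S1) is clear. For (S2), suppose $\Phi(p,g)\ge m+\eta$ with $|m|,\|g\|\le B$, and round $g-m$ down to $u\in G_j^X$. For large $j$ we have $\Phi(p,u)\ge\eta/2$. By Lemma 1, with $c=0$ and bound $2B+1$, the law of $u(Y)$ under $p$ then lies in $C^+$. Now (6) gives the required inequality. The other case follows by rounding up.

The function $\psi_n=\alpha_ns^{(j(n))}$ is nondecreasing and 1-Lipschitz. It is negative at $-1$ and positive at $1$, so it has a zero $u_0\in[-1,1]$. The updated entry therefore lies between $m$ and $g(y)-u_0$, and Lemma 4 applies without truncation. This completes the proof of Theorem 1.

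### 3.4 SAMPLE COMPLEXITY

One might expect a learner restricted to a single number to waste most of its data. For monetary criteria with betweenness, it need not.

Let $N(\eta,B)$ be the least number of samples with which some estimator, using unlimited memory, has error less than $\eta$ for $\rho(\mu)$ with probability at least $3/4$, for every finitely supported $\mu$ on $[-B,B]$. This is the intrinsic cost of one backup. In a *round*, every pair is updated once, using a fresh sample and the table from the previous round. Put $H=1/(1-\gamma)$.

**Theorem 3** *Let $\Phi$ be monetary and satisfy betweenness. Let the rewards lie in $[0,1]$, let $0<\epsilon<H$ and $0<\delta<1$, and suppose $N=N(\epsilon/(16H),4H)$ is finite. There is a non-expansive TD rule which, started at $Q_0=0$, satisfies $\|Q_T-Q^*\|\le\epsilon$ with probability at least $1-\delta$ after*

$$T=\lceil\log_2(H/\epsilon)\rceil\,\lceil320\,HN\ell\rceil$$

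*rounds. Here $\ell\ge1$ is any number with $\ell\ge\ln(2|X||A|T/\delta)$.*

*Proof:* See Appendix C. Q.E.D.

For $\gamma=0$ the task is to evaluate one backup, and the bound is $N(\epsilon/16,4)$ times logarithmic factors. A TD rule therefore matches the best estimator, up to those factors and constants in the accuracy and the range. We do not claim that the dependence on $H$ is optimal.

## 4 LEARNING WITH MORE THAN ONE TABLE

### 4.1 TWO TABLES ARE ENOUGH

Call $\Phi$ *estimable* if for each $g$ there are functions $\phi_k(\cdot,g):X^k\to\Re$ such that $\phi_k(Y_1,\dots,Y_k,g)\to\Phi(p,g)$ in probability under every $p$. A criterion that is not estimable cannot be learned even with a stored model and $\gamma=0$.

A *two-table rule* keeps a pair $(m,w)=(Q(x,a),W(x,a))$ for each state and action, and computes its targets from $Q$. It is non-expansive if each update is a non-expansion of $(m,w)$ in the max norm. It solves $\Phi$ if both tables converge to $Q^*$ under the conditions of Section 1.2.

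**Theorem 4** *A criterion is solved by a non-expansive two-table rule if and only if it is estimable.*

*Proof:* Necessity follows on taking $\gamma=0$. For sufficiency, we first make the estimators non-expansive in $g$.

Enumerate the rational vectors as $g^0=0,g^1,g^2,\dots$, and redefine $\phi_k(\omega,g^0)=0$. For $i=1,2,\dots$ in turn, replace $\phi_k(\omega,g^i)$ by its projection onto

$$\bigcap_{l<i}\big[\phi_k(\omega,g^l)-\|g^i-g^l\|,\ \phi_k(\omega,g^l)+\|g^i-g^l\|\big].$$

This interval is nonempty by the triangle inequality. By induction on $i$, its endpoints converge in probability to those of an interval containing $\Phi(p,g^i)$, so consistency is preserved. Extend $\phi_k$ to all $g$ by continuity. It is now 1-Lipschitz in $g$, bounded by $\|g\|$, and consistent in $L^1$ for every $g$.

*The rule.* Divide the visits to each pair into cycles $k=1,2,\dots$. Cycle $k$ has one block of $k$ visits for each word $\omega\in X^k$, in a fixed order. In the block for $\omega$ the learner does the following, in this order.

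- At the first visit, it proposes $w:=m+(\phi_k(\omega,g_t)-m)/k$.
- At each visit where the next state differs from the corresponding letter of $\omega$, it resets $w:=m$.
- At the last visit, it sets $m:=w$.

Each operation is a non-expansion of $(m,w)$, and the schedule depends only on the visit count. The proposal takes effect exactly when the observed states match $\omega$.

*Convergence.* The entries of $Q$ stay within $B=\max\{\|Q_0\|,\|R\|/(1-\gamma)\}$ of zero, and $|w-m|\le2B/k$ after each update in cycle $k$. So it suffices to treat $Q$.

Fix $(x,a)$. The states observed at its successive visits are independent with law $P(x,a,\cdot)$. The number $N_k$ of matches in cycle $k$ is therefore a sum of independent indicators, with $EN_k=1$ and $EN_k^2\le2$. Hence $\sum_k(N_k/k)^2<\infty$ with probability one. The total movement of the entry during cycle $k$ is at most $2BN_k/k$, which tends to zero.

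Let $g^*=R(x,a,\cdot)+\gamma\bigotimes Q^*$. Let $Z_k$ be the sum of $|\phi_k(\omega,g^*)-Q^*(x,a)|$ over the words matched in cycle $k$. Then $Z_k\le2BN_k$, and $EZ_k\to0$ by consistency.

Put $D=\limsup_t\|Q_t-Q^*\|$. Fix a rational $\eta>0$ and let $\theta=Q^*(x,a)+\gamma D+3\eta$. At late visits,

$$\phi_k(\omega,g_t)\le\phi_k(\omega,g^*)+\gamma D+\eta .$$

If the entry $m_k$ at the start of a late cycle exceeds $\theta$, it stays above $\theta-\eta$ throughout that cycle. In that case

$$m_{k+1}\le m_k+(Z_k-\eta N_k)/k .$$

The variables $Z_k-\eta N_k$ are independent, have bounded variances, and eventually have mean at most $-\eta/2$. Their centered versions, divided by $k$, form a convergent series. Lemma 7 gives $\limsup_k m_k\le\theta$. With the symmetric bound we obtain $D\le\gamma D$, so $D=0$. Q.E.D.

### 4.2 THE PRICE OF BOUNDED MEMORY

The rule of Theorem 4 is exponentially slower than the estimator it imitates. Without betweenness such a loss can be unavoidable, so Theorem 3 has no general analogue for any fixed number of tables.

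A *$b$-bit procedure* reads samples one at a time and has $2^b$ internal states. Its transitions are deterministic and may depend on time. Its output is a function of its final state. A monetary criterion is *coherent* if it is concave and positively homogeneous in $g$.

**Theorem 5** *There is a coherent criterion $\rho$ with the following properties on finitely supported laws on $[0,1]$.*

1. *Evaluating $\rho$ at the empirical law of $T$ samples has expected error at most $T^{-1/2}$.*
2. *For all small $\epsilon$, every $b$-bit procedure that uses $T$ samples, and has error at most $\epsilon$ with probability at least $3/4$ under every such law, satisfies $b+\log_2T\ge\epsilon^{-1/4}/8$.*

*Proof:* See Appendix D. Q.E.D.

Consider a non-expansive rule with $k$ numbers per pair, whose updates map a fixed box $[-B,B]^k$ to itself. Rounding these numbers to a grid of mesh $\epsilon/T$ after every step changes the final result by at most $\epsilon$. The rounded rule uses $O(k\log(BT/\epsilon))$ bits. For this criterion and fixed $k$, such a rule therefore needs $\exp(\Omega(\epsilon^{-1/4}/k))$ samples for a backup that a stored model performs with $O(\epsilon^{-2})$.

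## 5 APPLICATIONS

All the positive results below hold for every choice of $\bigotimes$. In particular, they cover the game and exploration-sensitive versions of each model.

### 5.1 WORST-CASE AND HURWICZ CRITERIA

The support of a mixture of $p$ and $q$ is the union of their supports. If both extreme outcomes come from the same component, the mixture has that component's Hurwicz value. Otherwise, say the lowest outcome comes from $p$ and the highest from $q$. Then the value of the mixture is at least that of $p$ and at most that of $q$.

So every Hurwicz criterion has a convergent TD rule. This includes the worst-case criterion, for which Theorem 1 dispenses with optimistic initialization.

Now take the average of the expected and the worst outcome. The laws $\delta_0$ and $\frac12(\delta_{-1}+\delta_3)$ both have value $0$. Their equal mixture has value $-1/4$. By Theorem 2, for each $\epsilon<1/32$, no non-expansive one-table rule has limiting error at most $\epsilon$ with probability one on all three laws. Thus averaging preserves non-expansions [23, Appendix B] but does not preserve the existence of a Q-learning algorithm.

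### 5.2 QUANTILES AND SHORTFALLS

The $\tau$-quantile is at most $c$ exactly when $p(g\le c)\ge\tau$. Both this condition and its negation define convex sets of distributions, so betweenness holds. The TD rule of Theorem 1 converges to the exact quantile-based $Q^*$, with no assumption excluding ties. Substituting empirical frequencies into the criterion does not achieve this: the empirical median of a fair coin never settles.

The same convexity argument applies to shortfall criteria, where $\psi$ is continuous and strictly increasing with $\psi(0)=0$. These include expectiles and exponential utility.

### 5.3 CVAR AND ROBUST MODELS

For CVaR at level $\tau$, the laws $\delta_0$ and $\frac\tau2\delta_{-1}+(1-\frac\tau2)\delta_1$ both have value $0$. Their mixture with weights $\tau$ and $1-\tau$ has value $-(1-\tau)/2$. Hence betweenness fails at every level $0<\tau<1$.

The criterion for a total-variation ball of radius $0<\sigma<1$ is $\sigma\min_yg(y)$ plus $(1-\sigma)$ times CVaR at level $1-\sigma$. It inherits this failure.

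For a Kullback-Leibler or $\chi^2$ ball of radius $\sigma>0$, take three states with outcomes $g_-<0<g_+$. Let $p$ be concentrated on the middle state, so that $\Phi(p,g)=0$. Let $q$ be supported on the two outer states. Give the lower state so little mass that the point mass there lies outside the ball around $q$. We can then choose $g_\pm$ so that $\Phi(q,g)=0$.

Let $q^*$ attain this minimum. The law $(p+q^*)/2$ has mean zero, and its divergence from $(p+q)/2$ is at most $\sigma/2$. We can move a little of its mass from $g_+$ to $g_-$ without leaving the ball. Hence $\Phi((p+q)/2,g)<0$.

These criteria, and the last one in Section 5.1, are continuous among distributions with a given support. They are therefore estimable by substitution, and by Theorems 1 and 4 each needs exactly two tables. The contamination model is affine in $p$ and needs only one, in agreement with the algorithm of Wang and Zou [25].

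## 6 CONCLUSIONS

### 6.1 RELATED WORK

The model, the notion of a consistent iterative method, and the non-expansion condition on the memory come from Szepesvári and Littman [23]. Our asynchronous convergence arguments follow the familiar pattern of that paper and of Tsitsiklis [24].

Betweenness was developed as a weakening of the independence axiom by Chew [3] and Dekel [6], who represented continuous preferences of this kind by implicit utilities. Weber [27] showed, under regularity conditions, that law-invariant risk measures with convex acceptance and rejection sets are shortfalls.

In statistics, convex level sets are necessary for a functional to be *elicitable*, that is, to be the unique minimizer of an expected loss. This observation is due to Osband (see [8]). Under continuity and non-degeneracy assumptions they are also sufficient [13, 22]. The consequences for risk measures, including the failure of CVaR, are known [1, 8, 28]. Lemma 2 is a finite counterpart, without continuity, of the convex-elicitation theorem of Finocchiaro and Frongillo [7].

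Those results concern a fixed loss or estimating equation. They do not limit algorithms whose updates vary with time, and elicitability is not the condition that governs such algorithms. The worst-case criterion has a Q-learning algorithm, yet no real-valued loss elicits it, because its level sets are not closed. To our knowledge, neither Theorem 2 nor the sufficiency of betweenness alone was known.

The closest positive results are Q-learning algorithms for particular shortfall criteria. Mihatsch and Neuneier [18] treat piecewise-linear $\psi$, and Shen et al. [21] treat utilities with regularity conditions on their slopes. Quantile updates are analyzed in [9, 20]. For CVaR and robust models, existing methods use auxiliary quantities or batches of samples [4, 11, 15, 16]. Theorem 2 shows that some departure from the one-table scheme is unavoidable. Marthe et al. [17] characterize the functionals of the total return that dynamic programming can optimize. Our question is different, since all the criteria here have Bellman equations by definition.

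Lemma 5 adapts the minimax theory of testing convex hypotheses [2, 14]. Juditsky and Nemirovski [12] combine such tests with bisection to obtain near-optimal estimates of functionals with convex level structure. Theorem 3 achieves this with one non-expansive register and moving targets. The rule in Theorem 4 lets the clock carry a pattern that is then checked against the data, an idea in the spirit of Cover's finite-memory tests [5]. Theorem 5 uses the classical counting method for lower bounds.

### 6.2 FUTURE WORK

Our rules are shown to exist, but they need not be cheap to compute. The criterion in Theorem 5 is chosen at random, and it would be valuable to know which natural criteria can be learned efficiently with a fixed number of tables. The best dependence on the horizon in Theorem 3 remains to be determined. We also do not know how far Inequality (1) can be weakened without changing Theorem 1.

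### 6.3 CONCLUSION

Non-expansion in the values makes a generalized MDP solvable by dynamic programming. We have shown that betweenness in the probabilities is exactly the further property that makes it solvable by non-expansive Q-learning with a single table. For monetary criteria, the same property guarantees that a single number per pair evaluates a backup almost as efficiently as a stored model.

## A TWO AUXILIARY LEMMAS

**Lemma 6** *Let $W_n$ be the partial sums of independent, uniformly bounded random variables, and suppose $\sup_nW_n<\infty$ with probability one. Then $\sup_nEW_n<\infty$. If the variances of the $W_n$ are unbounded, then $EW_n\to-\infty$.*

*Proof:* If the variances are bounded, $W_n-EW_n$ converges with probability one, and the first claim follows. Otherwise the standard deviation $\sigma_n$ tends to infinity. By the central limit theorem, $\Pr(W_n\ge EW_n+\sigma_n)>0.15$ for large $n$. Choose $C$ with $\Pr(\sup_nW_n>C)<0.1$. Then $EW_n+\sigma_n\le C$ for large $n$, which proves both claims. Q.E.D.

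**Lemma 7** *Let $\sum_n\xi_n$ converge, let $\kappa_n\to0$, and let $d_n\ge0$ with $\sum_nd_n=\infty$. Suppose that a real sequence satisfies, for all large $n$,*

$$m_n\le\theta\Rightarrow m_{n+1}\le\theta+\kappa_n,\qquad m_n>\theta\Rightarrow m_{n+1}\le\max\{\theta,\ m_n+\xi_n-d_n\}.$$

*Then $\limsup_nm_n\le\theta$.*

*Proof:* The sequence cannot stay above $\theta$ forever, since it would then tend to $-\infty$. Suppose $m_n>\theta$ with $n$ large, and let $k<n$ be the last index with $m_k\le\theta$. Then

$$m_n\le\theta+\kappa_k+\sum_{k<i<n}\xi_i .$$

As $n\to\infty$ we have $k\to\infty$, and the last two terms vanish. Q.E.D.

## B THE SEPARATION LEMMAS

*Proof of Lemma 1:* We first show that if a polytope $D$ is partitioned into convex sets $C$ and $C'$, then $C$ is a countable union of polytopes. We use induction on $\dim D$.

The claim is trivial if either set is empty, which covers dimension zero. Otherwise, by proper separation [19, Theorem 11.3], there is an affine function $f$, not identically zero on $D$, with $f\ge0$ on $C$ and $f\le0$ on $C'$. Then

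$$C=\bigcup_{k\ge1}\big(D\cap\{f\ge1/k\}\big)\ \cup\ \big(C\cap\{f=0\}\big).$$

The polytope $D\cap\{f=0\}$ is empty or has smaller dimension, so the induction hypothesis applies to the last set. Taking the vertices of all these polytopes, we see that $C$ is the convex hull of a countable set.

By betweenness, this applies to $\{p:\Phi(p,g)>c\}$ and to $\{p:\Phi(p,g)<c\}$. Let $p_1,p_2,\dots$ enumerate the resulting countable sets for all rational $c$ and $g$.

Fix $p,\eta,B$. Choose a finite set of rational pairs $(c',g')$ such that, whenever $|c|,\|g\|\le B$, one of them satisfies

$$\|g'-g\|\le\eta/4,\qquad c+\eta/4\le c'\le c+\eta/2 .$$

For each chosen pair with $\Phi(p,g')>c'$, write $p$ as a finite mixture of points $p_i$ with $\Phi(p_i,g')>c'$. Let $j_0$ bound all the indices used.

If $\Phi(p,g)\ge c+\eta$, the associated pair has $\Phi(p,g')\ge c+3\eta/4>c'$. Every $p_i$ in its mixture satisfies $\Phi(p_i,g)>c'-\eta/4\ge c$. This proves the first implication. The second is symmetric, after enlarging $j_0$. Q.E.D.

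*Proof of Lemma 5:* Consider the compact convex set of pairs

$$(f,f')=(\theta\mu,\ (1-\theta)\nu),\qquad0\le\theta\le1,\ \ \mu\in C^+,\ \ \nu\in C^- .$$

For $s\in[-1,1]^G$, define

$$J(s;f,f')=\sum_u\Big[(f(u)-f'(u))\,s(u)-\tfrac12(f(u)+f'(u))\,s(u)^2\Big].$$

This is concave in $s$ and linear in $(f,f')$. For a given pair, choose $s=(f-f')/(f+f')$, with $0/0=0$. Then

$$J=\frac12\sum_u\frac{(f-f')^2}{f+f'}\ge\frac12\sum_u\big(\sqrt f-\sqrt{f'}\big)^2\ge\frac12\Big(1-2\sqrt{\theta(1-\theta)}\,\beta\Big)\ge h .$$

By the minimax theorem, one function $s$ achieves $J\ge h$ against all pairs. Taking $\theta=1$ and $\theta=0$ gives (6).

To make it monotone, put $\tilde s(u)=\min_{v\ge u}s(v)$. This function is nondecreasing. It equals $s\circ\pi$ for an upward move $\pi$, so the first inequality in (6) persists. The second persists because $\tilde s\le s$ and $-t-t^2/2$ decreases on $[-1,1]$. Q.E.D.

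## C PROOF OF THE SAMPLE-COMPLEXITY BOUND

We prove Theorem 3. The rule has $\lceil\log_2(H/\epsilon)\rceil$ stages, each of $n=\lceil320HN\ell\rceil$ rounds. In stage $k=0,1,\dots$, put

$$D=2^{-k}H,\qquad\eta=\frac{D}{16H},\qquad\alpha=\frac{\eta}{2\ell},\qquad v=\frac{\eta}{32N\ell}.$$

We show that each stage reduces the error from at most $D$ to at most $D/2$. The initial error is at most $H$, since $0\le Q^*\le H$.

### C.1 THE UPDATE FUNCTION

Let $G=\eta\mathbb Z\cap[-4H,4H]$. Let $C^+$ and $C^-$ be the closures of $\{\rho\ge\eta\}$ and $\{\rho\le-\eta\}$ in $\Pi(G)$. They are nonempty and convex, and $C^+$ is closed under upward moves.

Take $\mu,\nu\in\Pi(G)$ with $\rho(\mu)\ge\eta$ and $\rho(\nu)\le-\eta$. Since $\eta\ge\epsilon/(16H)$, the sign of an optimal $N$-sample estimate distinguishes them with error probability at most $1/4$. Their $N$-fold products thus have total-variation distance at least $1/2$. That distance is at most $(1-\beta_0^{2N})^{1/2}$, where $\beta_0=\sum_u\sqrt{\mu(u)\nu(u)}$. Hence $\beta_0^{2N}\le3/4$, and Bernoulli's inequality gives $1-\beta_0\ge1/(8N)$. This bound passes to the closures.

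Lemma 5 provides a function $s$ with $h\ge1/(16N)$. Throughout the stage we use $\psi=\alpha s$. The slope of $s$ is at most $2/\eta$, so $\psi$ is nondecreasing and 1-Lipschitz, and the rule is non-expansive.

### C.2 THE ERROR BOUND

Fix a pair $(x,a)$. By translation equivariance, $\rho$ assigns to the conditional law of its TD error in round $t$ the value

$$b_t=(KQ_t-Q_t)(x,a).$$

Call round $t$ *descending* for this pair if $b_t\le-2\eta$ and all its possible TD errors lie in $[-3.5H,3.5H]$. In such a round the law, rounded up, lies in $C^-$. Let $s_t$ be $s$ evaluated at the observed TD error. From (6) and $e^z\le1+z+z^2$ for $|z|\le1/2$,

$$E[e^{s_t/2}\mid\text{past}]\le1-h/2\le e^{-1/(32N)} .$$

Sum $s_t/2+1/(32N)$ over the descending rounds from a fixed starting round onward. The exponential of this sum is a nonnegative supermartingale starting at one. It ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

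Take a union bound over starting rounds, pairs, and the two signs. With probability at least $1-\delta$, over any $l$ consecutive descending rounds within a stage, the entry increases by at most

$$\alpha\Big(2\ell-\frac{l}{16N}\Big)=\eta-vl , \tag{7}$$

and the symmetric statement holds for ascending rounds. We work on this event.

Count rounds from the start of the stage and put $E_t=D-vt$. Then $E_t>3D/8$ for $t<n$, and $E_n\le3D/8$. We claim that

$$\|Q_t-Q^*\|\le E_t+2\eta\qquad(0\le t\le n).$$

Assume this through round $t<n$, and write $e_i=Q_i(x,a)-Q^*(x,a)$. Up to round $t$, all TD errors are bounded by $H+2(D+2\eta)\le3.25H$.

Suppose $e_{t+1}>E_{t+1}$. Let $t_0$ be the first index of the current run of indices with $e_i>E_i$. Then $t_0\ge1$, and

$$e_{t_0}\le E_{t_0-1}+\alpha\le E_{t_0}+\eta .$$

For $t_0\le i\le t$, contraction and $E_i\ge4H\eta$ give

$$b_i\le\gamma(E_i+2\eta)-E_i\le2\eta-E_i/H\le-2\eta .$$

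These rounds are therefore descending, and (7) gives $e_{t+1}\le E_{t+1}+2\eta$. The lower bound is symmetric, which proves the claim. At the end of the stage the error is at most $3D/8+2\eta\le D/2$. Q.E.D.

## D A CRITERION THAT IS EXPENSIVE WITHOUT A MODEL

We prove Theorem 5. For $n=2^j$ with $j\ge1$, let $V_n$ be a largest subset of $\{0,1\}^n$ on which both $\sum_iv_i$ and $\sum_i iv_i$ are constant. Then $|V_n|\ge2^n/(n+1)^3$.

For $v\in V_n$, let $\mu_v$ be uniform on the $n$ increasing points $(2i-1+v_i)/(2n)$. For a law $\mu$ with quantile function $F_\mu^{-1}$, define

$$\sigma_v(\mu)=\frac nC\sum_{i=1}^n(2n-i-v_i)\int_{(i-1)/n}^{i/n}F_\mu^{-1}(t)\,dt,\qquad C=\sum_{i=1}^n(2n-i-v_i).$$

The constant $C$ is the same for all $v\in V_n$, and $\frac32n(n-1)\le C\le2n^2$.

The functional $\sigma_v$ integrates the quantile function against a nonincreasing probability density bounded by $2$. It is thus a mixture of CVaRs, and so is coherent. Moreover,

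$$|\sigma_v(\mu)-\sigma_v(\nu)|\le2\int_0^1|F^{-1}_\mu-F^{-1}_\nu|=2\int_\Re|F_\mu-F_\nu| . \tag{8}$$

Expanding $\sum_i(2n-i-v_i)(2i-1+v_i)$ and using $v_i^2=v_i$ shows that $\sigma_v(\mu_v)$ has the same value $\kappa_n$ for all $v\in V_n$. For distinct $u,v\in V_n$,

$$\sigma_v(\mu_u)-\kappa_n=\frac{1}{2nC}\sum_iv_i(1-u_i)\ge\frac1{4n^3}. \tag{9}$$

Choose nonempty sets $S_j\subset V_{2^j}$ independently and uniformly at random, and put

$$\rho(\mu)=\sum_{j\ge1}2^{-j}\min_{v\in S_j}\sigma_v(\mu).$$

This criterion is coherent and inherits the bound (8). The empirical distribution function of $T$ samples has expected error at most $1/(2\sqrt T)$ at each point of $[0,1]$. This proves the first assertion.

For the second, fix $n=2^j$ and condition on all the sets other than $S_j$. By (9), $\rho(\mu_u)$ equals a known number if $u\in S_j$, and exceeds that number by at least $1/(4n^4)$ otherwise. A given procedure can therefore have error below $1/(8n^4)$, with probability at least $3/4$ under every $\mu_u$, for at most one choice of $S_j$.

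Consider procedures with $T2^b\le2^{n/2}$ and error at most $1/(16n^4)$. Truncate their outputs to $[0,1]$ and round them to multiples of $1/(32n^4)$. The error remains below $1/(8n^4)$. Only $2n$ sample values occur under the laws $\mu_u$. Restricted to those values, there are $2^{O(n^22^{n/2})}$ such procedures. The probability that one of them succeeds is at most

$$\frac{2^{O(n^22^{n/2})}}{2^{|V_n|}-1},$$

which is summable over $j$. By the Borel-Cantelli lemma, we can fix the sets $S_j$ so that none succeeds for any large $j$.

Given a small $\epsilon$, take the largest $n=2^j$ with $\epsilon\le1/(16n^4)$. Then $n>\epsilon^{-1/4}/4$, and every successful procedure has $b+\log_2T>n/2>\epsilon^{-1/4}/8$. Q.E.D.
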